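# Learning stochastic block models in subexponential time: the error stalls at $d\sqrt k$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the error of learning a $k$-block model decreases with running time. The model has $n$ vertices and arbitrary edge probabilities bounded by $d/n$. For every $D\le n$, we give an $n^{O(D)}$-time algorithm that estimates the edge connection probability matrix with squared error
$$
d\cdot\Big(\min\{k,\sqrt{n/D}\}+\min\{\sqrt k,\,n/D\}+k^2/n\Big),
$$
or with the trivial error $d^2$ if that is smaller. We prove unconditionally that no polynomial estimator of degree $D$ does better. Both statements hold up to logarithmic factors, at every density and for every $k\ge5$.

The tradeoff has an intermediate plateau. For $k\le\min\{d,\sqrt n\}$, the error falls from the spectral rate $kd$ to $d\sqrt k$, stays there while the exponent $D$ grows by a factor $\sqrt k$, and then falls again. Under a low-degree conjecture for pairs of block models, the same tradeoff governs learning the graphon.

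Our algorithms are linear programs over small vertex sets. Our hard instances are built from Hadamard matrices, so that their moments are determined by ranks of graphs over $\mathbb F_2$.

## 1 Introduction

Learning a stochastic block model is a basic example of an estimation problem whose best known error depends on the available time. Spectral methods are fast, but their error grows linearly with the number of blocks. Least squares is far more accurate and takes exponential time. This paper is about the range between them.

**The model.** Throughout, $k,d,D$ are integers with $5\le k\le n$ and $1\le d,D\le n$.

**Definition 1.1 (Block models and error).** A model in $\mathcal B(n,k,d)$ consists of a distribution $\pi$ on at most $k$ labels, each of probability at least $1/(2k)$, and a symmetric matrix $B$ with entries in $[0,d/n]$. The vertices receive independent labels $x_i\sim\pi$. The *edge connection probability matrix* $\theta$ has zero diagonal and entries $\theta_{ij}=B_{x_ix_j}$ for $i\neq j$. Given $\theta$, the graph $Y$ contains each edge $ij$ independently with probability $\theta_{ij}$. The *error* of an estimator is $\mathbb E\|\hat\theta(Y)-\theta\|_F^2$.

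Up to logarithmic factors, singular value thresholding has error $kd$ [Xu18], and the minimax error is $\min\{d^2,\,d+dk^2/n\}$ [GLZ15, KTV17].

**Evidence for hardness.** Ding, Hua, Slot and Steurer [DHSS25] show, assuming an extended low-degree conjecture, that error of order $kd$ cannot be improved even in time $\exp(n^{0.99})$, provided $k\le n^{o(1)}$. Luo and Gao [LG24] allow all $k\le\sqrt n$, but their bound against degree-$D$ polynomials loses a factor $D^4$.

The first result suggests that extra time is useless until it is nearly exponential. The second leaves room for it to help immediately. This leads us to ask for the whole curve.

**Question 1.2.** What error can be achieved on all of $\mathcal B(n,k,d)$ in time $n^{O(D)}$?

**Learning the parameters.** One may want only the graphon of the model, without the labels of the vertices. This could be easier, since subgraph counts reveal parameters without locating any community. Hardness is shown in [DHSS25] for constant $k$, and the range $k\le\sqrt n$ is left open there.

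**Question 1.3.** Does learning the graphon follow the same curve?

## 2 Main result

We write $L=\log n$ and
$$
\Lambda=\min\{k,\sqrt{n/D}\}+\min\{\sqrt k,\,n/D\}.
$$
All implied constants are absolute, and $n$ is sufficiently large.

### 2.1 Learning the edge connection probability matrix

**Theorem 2.1 (Algorithms).** There is a randomized algorithm that, given $Y,k,d,D$, runs in time $n^{O(D)}$ and has error
$$
\lesssim L^3\,d\,\min\{d,\ \Lambda+k^2/n\}
$$
on every model in $\mathcal B(n,k,d)$.

**Theorem 2.2 (Low-degree lower bound).** Suppose each entry of $\hat\theta$ is a polynomial in $Y$ of degree at most $D$. Then on some model in $\mathcal B(n,k,d)$ its error is
$$
\gtrsim d\,\min\Big\{d,\ \min\{k,\sqrt{n/D}\}+L^{-2}\min\{\sqrt k,\,n/D\}+k^2/n\Big\}.
$$

Both theorems are unconditional. They match, up to logarithmic factors, under the usual heuristic identification of degree $D$ with time $n^{\tilde\Theta(D)}$ [Hop18]. For $k\le\min\{d,\sqrt n\}$ there are four regimes.

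| Exponent $D$ | Error, up to logarithms |
|---|---|
| $D\le n/k^2$ | $dk$ |
| $n/k^2\le D\le n/k$ | $d\sqrt{n/D}$ |
| $n/k\le D\le n/\sqrt k$ | $d\sqrt k$ |
| $n/\sqrt k\le D\le n$ | $dn/D$ |

The third row is the plateau. Improving the error $d\sqrt k$ by a polylogarithmic factor multiplies the required *exponent* by $\sqrt k$.

The theorems also explain why [DHSS25] must restrict $k$. At their time budget $\exp(n^{0.99})$, the rate $kd$ is beaten once $k\ge n^{0.005+\Omega(1)}$. Polynomials of degree $n^{0.99}$ cannot beat it for $k\le\min\{d,n^{0.005}\}$.

### 2.2 Learning the graphon

The graphon $W_P$ of a model $P$ is the step function on $[0,1]^2$ with values $B_{ab}$ and steps of lengths $\pi_a$. As in [DHSS25], $\mathrm{GW}(W,W')$ is the infimum of the $L^2$ distance over measure-preserving relabelings of $[0,1]$. For two distributions on graphs, let
$$
\mathrm{Adv}_D(P,Q)=\max_{\deg f\le D}\ \mathbb E_Pf\big/\sqrt{\mathbb E_Qf^2}.
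$$

**Theorem 2.3 (Graphon).** Let $k\le n^{2/3}$.

(a) In time $n^{O(D)}$ one can output a step graphon $\hat W$ such that, for every $P\in\mathcal B(n,k,d)$,
$$
\mathbb E\,\mathrm{GW}(\hat W,W_P)^2\lesssim \frac{L^3d}{n^2}\min\{d,\Lambda+k^2/n\}+\frac{d^2}{n^2}\sqrt{k/n}.
$$

(b) There are $P,Q\in\mathcal B(n,k,d)$ and an event $\mathcal G$ on the labels of $P$, of probability $1-o(1)$, such that
$$
\mathrm{Adv}_D(P|\mathcal G,\,Q)\le1+o(1)
\qquad\text{and}\qquad
\mathrm{GW}(W_P,W_Q)^2\gtrsim\frac{d}{L^3n^2}\min\{d,\Lambda\}.
$$

The terms $k^2/n$ and $\sqrt{k/n}$ in (a) already appear in the minimax bounds of [KTV17]. To pass from (b) to general algorithms we need an assumption.

**Conjecture 2.4 (Low-degree conjecture for pairs of block models).** Let $P,Q$ be block models, let $\mathcal G$ be an event on the labels of $P$ of probability $1-o(1)$, and fix $0<\delta'<\delta\le 1$. If $\mathrm{Adv}_{n^\delta}(P|\mathcal G,Q)=O(1)$, then no $\exp(n^{\delta'})$-time algorithm distinguishes $P$ from $Q$ with probability $1-o(1)$.

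This allows conditioning and a planted null model, so it covers more pairs than the conjecture used in [DHSS25].

**Corollary 2.5.** Assume Conjecture 2.4. Let $k\le n^{2/3}$, $D=\lceil n^\delta\rceil$ and $\delta'<\delta$. No $\exp(n^{\delta'})$-time algorithm outputs a step graphon with $\mathbb E\,\mathrm{GW}^2=o\big(d\min\{d,\Lambda\}/(L^3n^2)\big)$ on all of $\mathcal B(n,k,d)$.

In particular, for $k\le\min\{d,n^{1/2-\Omega(1)}\}$, polynomial time cannot improve on the distance $\frac dn\sqrt{k/d}$ by more than logarithmic factors. Under Conjecture 2.4, this gives the gap for polynomially many blocks asked for in [DHSS25].

**Related work.** Chin, Mossel, Sohn and Wein [CMSW25] ask whether the factor $D^4$ in [LG24] reflects a real tradeoff. They remove it up to degree $n^c$, for some $c>0$, when $k$ is polynomially smaller than $\sqrt n$. They also note that sharp bounds in general seem to require an instance harder than the symmetric block model. Li [Li26] refines the reduction of [DHSS25] and obtains subexponential lower bounds for recovery in the symmetric model with $k\ll n^{1/8}$. Smooth tradeoffs between time and signal strength are known for a single sparse spike [DKWB24, SW25].

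To our knowledge, neither the tradeoff for general block models nor its plateau has appeared before. We credit the tools we borrow in Section 4.

## 3 Preliminaries

### 3.1 Notation and low-degree framework

Let $\rho=d/n$, $p=\rho/2$ and $\sigma=\sqrt{p(1-p)}$. The noise matrix is $\Xi=Y-\theta$, and $\theta_i,\Xi_i$ denote rows. For matrices, $\|\cdot\|$ is the operator norm.

A graph or multigraph $\alpha$ on $[n]$ has $|\alpha|$ edges. Its set of non-isolated vertices is $V(\alpha)$, of size $v(\alpha)$. We write $X^\alpha=\prod_{e\in\alpha}X_e$. For simple $\alpha$ put
$$
\chi_\alpha=\prod_{e\in\alpha}(Y_e-p)/\sigma .
$$
The functions $\chi_\alpha$ with $|\alpha|\le D$ span the polynomials of degree at most $D$, and they are orthonormal under $\mathbb G(n,p)$.

### 3.2 Organization

Section 4 outlines the arguments. Appendix A proves Theorem 2.1, Appendix B proves Theorem 2.2, and Appendix C treats graphons. Appendix D lists the probability facts we use.

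## 4 Techniques

### 4.1 Algorithms

**Clustering.** Common neighbors indicate whether rows of $\theta$ are close, as in neighborhood smoothing [ZLZ17]. We apply this to sets of $s\le D$ rows at once. After a truncation, the spread of every such set can be measured with noise about $\rho\sqrt{ns}$.

A linear program covers the vertices fractionally by about $n/s$ sets of small spread, at total cost $d\sqrt{n/s}$. We round the cover with Young's scheme for $k$-medians [You00]. A useful set cannot be larger than a community, so progress stops at $s=n/k$, where the error is $d\sqrt k$.

**Tiling.** The matrix $\theta$ can be cut into about $(n/D)^2$ tiles of size $D\times D$, each meeting few communities. A second linear program runs least squares over all fractional tilings. Not knowing the position of a tile costs about $\rho D$, for a total of $dn/D$. This overtakes clustering only at $D=n/\sqrt k$.

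### 4.2 Lower bounds

**Moments as ranks.** Our hard model has a $q\times q$ Hadamard matrix as its signal. The moment of a graph $\alpha$ is then governed by $q^{-\mathrm{rk}(\alpha)}$, where the rank is over $\mathbb F_2$. A short induction shows that sparse graphs with even degrees have large rank.

**The first two regimes.** Half of the vertices in our model carry no signal. This gives an explicit dual certificate, adapted from the planted submatrix argument of Sohn and Wein [SW25], which reduces the problem to a sum over connected graphs.

**The last two regimes.** At error level $d\sqrt q$, we show that low-degree polynomials cannot distinguish the model from $\mathbb G(n,p)$. Counting graphs proves this only up to degree $n/q$, where the plateau begins. To reach degree $n/\sqrt q$, we condition on no community being oversized and bound a truncated second moment, in the spirit of [BEH+22]. The main step controls the spectrum of the entrywise product of two independent signals.

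**Graphons.** We give the vertices weights drawn from one of two distributions whose first $\Theta(\log n)$ moments agree. The resulting graphons are far apart, but all small connected graphs have equal moments. Low-degree bounds for testing between two planted models go back to [RSWY23], and [SGSW26] develop certificates for that task.

## 5 Conclusion and future directions

Within the low-degree framework, our results determine the time needed for each level of accuracy, up to logarithmic factors. Three questions remain.

- Can the error in Theorem 2.1 be attained by polynomials of degree $\tilde O(D)$? We do not show this for our linear programs.
- Does the plateau follow by reduction from a standard assumption such as planted clique?
- What are the correct logarithmic factors?

## A Algorithms for learning the edge connection probability matrix

Theorem 2.1 rests on two lemmas.

**Lemma A.1 (Tiling).** Error $\lesssim Ld\,(n/D+k^2/n)$ is achievable in time $n^{O(D)}$.

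**Lemma A.2 (Clustering).** Error $\lesssim L^3d\,(\sqrt{n/D}+\sqrt k+k^2/n)$ is achievable in time $n^{O(D)}$.

*Proof of Theorem 2.1.* The zero matrix has error at most $d^2$.

Next, the matrix $\tilde\theta=(B_{x_ix_j})_{i,j}$ has rank at most $k$ and differs from $\theta$ only on the diagonal. The best rank-$k$ approximation of $Y$ is within squared Frobenius distance $8k\|Y-\tilde\theta\|^2$ of $\tilde\theta$. By Fact D.3(b), its error is $\lesssim L^2kd$.

Among these two estimators and those of the two lemmas, run the one with the best guarantee. The theorem follows because $\min\{k,\ \sqrt{n/D}+\sqrt k,\ n/D\}\le\Lambda$. ∎

In the rest of this appendix we condition on the labels. Both algorithms below output matrices with zero diagonal and entries in $[0,\rho]$. Events of probability $O(1/n)$ therefore contribute $O(d)$ to the error and can be ignored.

### A.1 Proof of Lemma A.1

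A *$(D,b)$-piece* is a set of at most $D$ vertices, partitioned into at most $b$ parts. A *$(D,b)$-tile* $T$ is an ordered pair of pieces $(S,S')$. It *covers* the pairs $(i,j)\in S\times S'$ with $i\ne j$. We write $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$ for the inner product and norm over these pairs. A matrix *fits* $T$ if, on the covered pairs, it takes values in $[0,\rho]$ and is constant on each product of two parts.

**Lemma A.3.** Fix $D,b\le n$. With probability $1-O(1/n)$, every $(D,b)$-tile $T$ and every $M$ fitting it satisfy
$$
2|\langle\Xi,M-\theta\rangle_T|\le\tfrac12\|M-\theta\|_T^2+O\big(\rho L(D+b^2)\big).
$$

*Proof.* Rounding the values of $M$ to multiples of $\rho/n^2$ changes both sides by $O(\rho)$. There are $n^{O(D+b^2)}$ choices of a tile and a rounded matrix. Apply Fact D.1 and a union bound. ∎

> **Algorithm A.4 (Tiling).** Let $b=\lceil kD/n\rceil$.
> 1. For every $(D,b)$-tile $T$, let $M_T$ minimize $\|Y-M\|_T$ among matrices fitting $T$. Its values are block averages clipped to $[0,\rho]$.
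> 2. Minimize $\sum_Tw_T\|Y-M_T\|_T^2$ over $w\ge0$, subject to $\sum_Tw_T\le9n^2/D^2$ and to each pair $i\ne j$ being covered with total weight $1$.
> 3. Output $\hat\theta_{ij}=\sum_{T\text{ covers }(i,j)}w_T(M_T)_{ij}$.

The program has size $n^{O(D)}$. To find a feasible point, list the vertices community by community. Cut the list after every $D$-th vertex and after every $b$-th community. This gives at most $3n/D$ pieces, which we partition by label. Put weight $1$ on each pair of these pieces. Since $\theta$ fits all these tiles, the objective is at most $\|\Xi\|_F^2$.

Every feasible $w$ has $\sum_Tw_T\|\Xi\|_T^2=\|\Xi\|_F^2$. Hence the optimum satisfies
$$
\sum_Tw_T\big(\|M_T-\theta\|_T^2-2\langle\Xi,M_T-\theta\rangle_T\big)\le0.
$$
Convexity and Lemma A.3 give
$$
\|\hat\theta-\theta\|_F^2\le\sum_Tw_T\|M_T-\theta\|_T^2\lesssim\frac{n^2}{D^2}\rho L(D+b^2)\lesssim Ld\Big(\frac nD+\frac{k^2}n\Big).\qquad∎
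$$

### A.2 Proof of Lemma A.2

We may take $D\ge2$. Let $N=n/D+k$. If $N>d^2$, the zero matrix has the required error. If $k>n/(20L)$, so does $Y$ itself, whose error is at most $dn$. Assume neither holds. Then some community is a single vertex with probability at most $ne^{-(n-1)/(2k)}\le1/n$, so we assume there is no such community.

For a set $S$ of size $s\in[2,D]$, define
$$
Z_j=\sum_{i\in S}Y_{ij},\qquad \tau=100(\rho s+L),\qquad
\mathrm{sc}(S)=\frac1{s-1}\sum_{j=1}^nZ_j(Z_j-1)\mathbf 1\{Z_j\le\tau\}.
$$
This score measures the *spread*
$$
c(S)=\frac1{2(s-1)}\sum_{i,i'\in S}\|\theta_i-\theta_{i'}\|^2,
$$
up to a term that is additive over vertices.

**Lemma A.5.** Let $\phi_i=\|\theta_i\|^2+2\langle\Xi_i,\theta_i\rangle$. With probability $1-O(1/n)$, every such $S$ satisfies
$$
\Big|\mathrm{sc}(S)-\sum_{i\in S}\phi_i+c(S)\Big|\le\tfrac12c(S)+O\big(\rho\sqrt{nsL}+\rho sL^2+L^3\big).
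$$

> **Algorithm A.6 (Clustering).**
> 1. Use variables $w_S\geq 0$ for $2\le|S|\le D$ and $y_j\ge0$ for $j\in[n]$. Put $\Pi_{ii}=0$ and $\Pi_{ij}=\sum_{S\ni i,j}w_S/(|S|-1)$ for $i\ne j$. Maximize $\sum_Sw_S\,\mathrm{sc}(S)$ subject to
> $$\sum_{S\ni i}w_S=1\ \ \forall i,\qquad \sum_Sw_S\le N,\qquad \Pi_{ij}\le y_j\ \ \forall i,j,\qquad\sum_jy_j=2k.$$
> 2. Repeat $\lceil10kL\rceil$ times: draw a center $j$ with probability $y_j/(2k)$, open a new cluster, and put each unassigned vertex $i$ in it with probability $\Pi_{ij}/y_j$. Any remaining vertices form one more cluster.
> 3. Let $T$ be the tile $([n],[n])$, with both sides partitioned into these clusters. Output the matrix fitting $T$ that is closest to $Y$.

**The linear program.** For each community $C$, let $s=\min\{|C|,D\}$ and spread weight $|C|/s$ uniformly over the $s$-subsets of $C$. Call the result $w^\circ$. Then $\Pi_{ij}=1/(|C|-1)$ for distinct $i,j\in C$, and $\sum_C|C|/(|C|-1)\le2k$. So $w^\circ$ is feasible for a suitable $y$.

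Two rows from the same community differ in at most two coordinates. Therefore $\sum_Sw^\circ_Sc(S)\le n\rho^2\le d$.

For every feasible $w$, the terms $\phi_i$ contribute the same amount $\sum_i\phi_i$ to the objective. Also $\sum_Sw_S|S|=n$, and $\sum_Sw_S\sqrt{|S|}\le\sqrt{nN}$ by Cauchy–Schwarz. Comparing the optimum with $w^\circ$ through Lemma A.5 gives
$$
\sum_{i,j}\Pi_{ij}\|\theta_i-\theta_j\|^2=2\sum_Sw_Sc(S)\lesssim d\sqrt{NL}+dL^2+NL^3\lesssim L^3d\sqrt N,
$$
where the last step uses $N\le d^2$.

**Rounding.** The rows of $\Pi$ sum to $1$. In each round, an unassigned vertex $i$ is therefore assigned with probability $1/(2k)$, and if it is, its center is $j$ with probability $\Pi_{ij}$. It is left over at the end with probability at most $n^{-5}$.

Let $\mathsf A$ be the orthogonal projection that averages over clusters. The mean of a cluster approximates its rows at least as well as any other vector. Taking the expectation over the rounding,
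$$
\mathbb E\|\theta-\mathsf A\theta\|_F^2\le\sum_{i,j}\Pi_{ij}\|\theta_i-\theta_j\|^2+1\lesssim L^3d\sqrt N.
$$

**Fitting.** The matrix $\mathsf A\theta\mathsf A$ fits $T$, and $\|\theta-\mathsf A\theta\mathsf A\|_F\le2\|\theta-\mathsf A\theta\|_F$ because $\theta$ is symmetric. Apply Lemma A.3 for $(n,\lceil10kL\rceil+1)$-tiles to both sides of $\|Y-\hat\theta\|_T^2\le\|Y-\mathsf A\theta\mathsf A\|_T^2$. This gives
$$
\|\hat\theta-\theta\|_F^2\le3\|\mathsf A\theta\mathsf A-\theta\|_F^2+O\big(\rho L(n+k^2L^2)\big),
$$
which proves the lemma. ∎

### A.3 Proof of Lemma A.5

Fix $S$. Substituting $Y=\theta+\Xi$, we have $Z_j(Z_j-1)=A_j+U_j$, where
$$
A_j=\sum_{i\ne i'\in S}(\theta_{ij}+2\Xi_{ij})\theta_{i'j},\qquad U_j=\sum_{i\ne i'\in S}\Xi_{ij}\Xi_{i'j}.
$$
Let $R_j=Z_j(Z_j-1)\mathbf 1\{Z_j\le\tau\}-A_j$. For $i\in S$, let $\bar\theta_i$ be the average of the rows in $S\setminus\{i\}$. Since $c(S)=\sum_{i\in S}\langle\theta_i,\theta_i-\bar\theta_i\rangle$,
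$$
\mathrm{sc}(S)=\sum_{i\in S}\phi_i-c(S)+2\sum_{i\in S}\langle\Xi_i,\bar\theta_i-\theta_i\rangle+\frac1{s-1}\sum_jR_j.\tag{1}
$$
By convexity, $\sum_{i\in S}\|\bar\theta_i-\theta_i\|^2\le2c(S)$. By Fact D.1, the third term of (1) has absolute value at most $\frac12c(S)+20\rho u$ with probability at least $1-2e^{-u}$.

It remains to bound $\sum_jR_j$. Fix $j$ and let $\mu=\mathbb EZ_j\le\tau/100$. Note that $\sum_{i\in S}|\Xi_{ij}|\le Z_j+\mu$.

- If $Z_j\le\tau$, then $R_j=U_j=(Z_j-\mu)^2-\sum_{i\in S}\Xi_{ij}^2$.
- If $Z_j>\tau$, then $|R_j|=|A_j|\le3\mu Z_j$.

In both cases $|R_j|\le2\tau+\min\{(Z_j-\mu)^2,\ \tau|Z_j-\mu|\}$. Bernstein's inequality then gives
$$
\mathbb P\big[|R_j|\ge(y+2)\tau\big]\le2e^{-y/4}\qquad(y\ge0).\tag{2}
$$

Also $\mathbb P[Z_j>\tau]\le(e\mu/\tau)^\tau\le n^{-100}$, while $|R_j|,|U_j|\le5n^2$. Since $\mathbb EU_j=0$ and $\mathbb EU_j^2\le2\rho^2s^2$, we get $|\mathbb ER_j|\le n^{-50}$ and $\mathbb ER_j^2\le3\rho^2s^2$.

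Let $|\gamma|\le1/(200\tau L)$. By (2) and Cauchy–Schwarz, the event $|R_j|>200\tau L$ contributes $O(n^{-20})$ to $\mathbb E[R_j^2e^{|\gamma R_j|}]$. Using $e^y\le1+y+y^2e^{|y|}$, we obtain
$$
\mathbb Ee^{\gamma R_j}\le\exp(n^{-50}+10\gamma^2\rho^2s^2).
$$
Each edge variable affects at most two of the $R_j$. Fact D.2 therefore gives $\mathbb E\exp(\frac\gamma2\sum_jR_j)\le2\exp(5n\gamma^2\rho^2s^2)$. By Chernoff's method, with probability at least $1-4e^{-u}$,
$$
\Big|\sum_jR_j\Big|\lesssim\rho s\sqrt{nu}+\tau Lu.
$$
Take $u=5sL$, substitute in (1), and take a union bound over $S$. ∎

## B Low-degree lower bound for the edge connection probability matrix

**Definition B.1 (Hadamard block model).** Let $q=2^r$ with $r\ge0$, let $0<t\le p$, and let $\nu$ be a finitely supported symmetric distribution on $[-1,1]$. In $\mathrm{Had}(q,t,\nu)$, each vertex is independently *idle*, *left* or *right* with probabilities $\frac12,\frac14,\frac14$. We call these choices the *sides*. Each non-idle vertex $u$ independently receives a uniform $a_u\in\mathbb F_2^r$ and a weight $\omega_u\sim\nu$.

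A pair *crosses* if one endpoint is left and the other is right. For $u\neq v$, set
$$
X_{uv}=\mathbf 1\{uv\text{ crosses}\}\,\omega_u\omega_v(-1)^{\langle a_u,a_v\rangle},\qquad\theta_{uv}=p+\sigma\sqrt t\,X_{uv}.
$$

We write $\mathrm{Had}(q,t)$ when $\nu$ is uniform on $\{\pm1\}$. This model lies in $\mathcal B(n,k,d)$ if $4q+1\le k$.

**Lemma B.2.** Let $q\le\min\{d,\sqrt{n/D}\}$ and $t=q/(60n)$. Every degree-$D$ estimator has error $\gtrsim dq$ on $\mathrm{Had}(q,t)$.

**Lemma B.3.** Let $L^4\le q\le\min\{d^2,(n/D)^2,n^{2/3}\}$ and $t=\sqrt q/(nL^2)$. Every degree-$D$ estimator has error $\gtrsim d\sqrt q/L^2$ on $\mathrm{Had}(q,t)$ or on $\mathbb G(n,p)$.

*Proof of Theorem 2.2.* We treat the three terms separately.

For the first, apply Lemma B.2 with the largest admissible power of two $q\le(k-1)/4$. This gives error $\gtrsim d\min\{d,k,\sqrt{n/D}\}$, which is at least of order $d$.

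The third term is statistical [GLZ15, KTV17], and we recall the argument. Take uniform labels, $B_{aa}=p$, and $B_{ab}=p\pm\eta$ with independent signs for $a<b$, where $\eta=c\min\{p,k\sqrt p/n\}$. Reveal the labels to the estimator. By Markov's inequality, with probability at least $1/4$ two given vertices lie in different communities, both of size at most $5n/k$. The relevant sign then affects at most $25n^2/k^2$ pairs, so its two values give laws at Kullback–Leibler divergence $O(c^2)$. For a small constant $c$, the average error of any estimator is therefore $\gtrsim n^2\eta^2\gtrsim d\min\{d,k^2/n\}$.

For the second term we may assume $k\le n^{2/3}$, since otherwise $k^2/n\ge\sqrt k$. Let $q$ be the largest power of two with
$$
q\le\min\{(k-1)/4,\ d^2,\ (n/D)^2\}.\tag{3}
$$
We need error $\gtrsim d\sqrt q/L^2$. This follows from Lemma B.3 if $q\ge L^4$, and from the first term otherwise. ∎

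### B.1 Moments of the Hadamard block model

Call a multigraph *even* if all its degrees are even. For bipartite $\alpha$, let $\mathrm{rk}(\alpha)$ be the rank over $\mathbb F_2$ of its biadjacency matrix.

For uniform vectors $x,y$ over $\mathbb F_2$, we have $\mathbb E(-1)^{x^\top Ay}=2^{-\mathrm{rank}A}$. Applying this to each of the $r$ coordinates gives
$$
\mathbb E[X^\alpha\mid\text{sides}]=\mathbf 1\{\text{all edges of }\alpha\text{ cross}\}\ q^{-\mathrm{rk}(\alpha)}\prod_{u\in V(\alpha)}\mathbb E\,\omega^{\deg u}.\tag{4}
$$
This vanishes unless $\alpha$ is even and bipartite. In that case its absolute value is at most $q^{-\mathrm{rk}(\alpha)}$.

**Lemma B.4 (Rank inequality).** A connected even bipartite multigraph with $v$ vertices and $m$ edges has rank at least $v-m/2-1$.

*Proof.* We use induction on $v$. If no vertex has degree $2$, then $v=1$ or $m\ge2v$, and the claim is trivial. Otherwise let $u$ have degree $2$, and regard it as a row.

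If both edges of $u$ go to the same vertex, its row is zero. Deleting $u$ preserves the hypotheses, the rank and $v-m/2$.

Suppose instead that $u$ has distinct neighbors $y,y'$. Add column $y'$ to column $y$. Row $u$ now has its only $1$ in column $y'$, so deleting this row and column lowers the rank by exactly one. What remains is the matrix of the multigraph obtained by deleting $u$ and identifying $y$ with $y'$. That multigraph is connected, even and bipartite, with $v-2$ vertices and $m-2$ edges. Thus $v-m/2$ also drops by one. ∎

Let $\mathcal C_m$ be the set of connected even bipartite multigraphs with $m\ge1$ edges and vertices in $[n]$.

**Lemma B.5 (Counting).**

(a) If $t=q/(60n)$ and $m\le2n/q^2$, then $\sum_{\alpha\in\mathcal C_m}2^{v(\alpha)}t^mq^{-2\mathrm{rk}(\alpha)}\le q^22^{-m}$.

(b) If $t=\sqrt q/(nL^2)$ and $m\le n/q$, then the same sum restricted to simple graphs is at most $2(15/L^2)^m$.

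*Proof.* Every $\alpha\in\mathcal C_m$ has $2\le v(\alpha)\le m$. The number with $v$ vertices is at most
$$
\binom nv\binom{\binom v2+m-1}{m}\le(en/v)^v(ev)^m.
$$
Hence, for any $b>0$,
$$
\sum_{\alpha\in\mathcal C_m}2^{v(\alpha)}t^mb^{m-2v(\alpha)}\le\sum_{v=2}^m(15nt/b)^v(3tbm)^{m-v}.
$$

For (a), Lemma B.4 gives $q^{-2\mathrm{rk}}\le q^2q^{m-2v}$. With $b=q$, the two bases on the right are at most $1/4$ and $1/2$.

For (b), a nonempty simple graph has rank at least one, so $q^{-2\mathrm{rk}}\le q^{-1-\mathrm{rk}}\le q^{m/2-v}$. With $b=\sqrt q$, the bases are at most $15/L^2$ and $3/L^2$. ∎

### B.2 Proof of Lemma B.2

For a simple graph $\beta$ and a vertex set $U\supseteq V(\beta)$, let
$$
\psi_{U,\beta}=2^{|U|}\,\mathbf 1\{\text{all of }U\text{ is idle}\}\,\chi_\beta .
$$
Given that $U$ is idle, the pairs meeting $U$ are independent $\mathrm{Ber}(p)$ variables. They are independent of the rest of the model, whose law is unchanged. So the following hold in every Hadamard block model.

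1. $\mathbb E\psi_{U,\beta}^2=2^{|U|}$, and $\mathbb E[\psi_{U,\beta}\psi_{U',\beta'}]=0$ if $\beta\ne\beta'$.
2. $\mathbb E[\psi_{U,\beta}\chi_\alpha]=\mathbb E\chi_{\alpha\setminus\beta}$ if $\beta$ is exactly the set of edges of $\alpha$ meeting $U$. Otherwise this expectation is zero.

Fix a pair $e$, and write $\beta+e$ for the multigraph obtained by adding a copy of $e$. Define
$$
\Psi_e=\sum_{|\beta|\le D,\ \beta+e\text{ connected}}\mathbb E[X_e\chi_\beta]\ \psi_{V(\beta+e),\beta}.
$$
Let $|\alpha|\le D$. Exactly one $\beta$ in this sum meets the condition in property 2, namely the part of $\alpha$ in the component of $\alpha+e$ containing $e$. For that $\beta$, independence gives
$$
\mathbb E[\Psi_e\chi_\alpha]=\mathbb E[X_e\chi_\beta]\,\mathbb E\chi_{\alpha\setminus\beta}=\mathbb E[X_e\chi_\alpha].
$$
Therefore every polynomial $g$ of degree at most $D$ satisfies
$$
\mathbb E(g-X_e)^2=\mathbb Eg^2-2\mathbb E[g\Psi_e]+\mathbb EX_e^2\ge\tfrac18-\mathbb E\Psi_e^2 .
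$$

We have $\mathbb E[X_e\chi_\beta]=t^{|\beta|/2}\,\mathbb EX^{\beta+e}$, and a multigraph with $m$ edges equals $\beta+e$ in at most $m$ ways. Since $D+1\le 2n/q^2$, property 1, equation (4) and Lemma B.5(a) give
$$
\sum_e\mathbb E\Psi_e^2\le\sum_{m\le D+1}\frac mt\,q^22^{-m}\le120\,qn=o(n^2).
$$
Taking $g=(\hat\theta_e-p)/(\sigma\sqrt t)$ and summing over $e$ shows that the error is $\gtrsim\sigma^2tn^2\gtrsim dq$. ∎

### B.3 Proof of Lemma B.3

Let $\mathcal G$ be the event that each $a\in\mathbb F_2^r$ is used by at most $2n/q$ left vertices and at most $2n/q$ right vertices. By the Chernoff bound,
$$
\mathbb P[\mathcal G^c\mid\text{sides}]\le2qe^{-n/(3q)}.\tag{5}
$$

**Lemma B.6.** Let $q\le n^{2/3}$, $t=\sqrt q/(nL^2)$ and $D_0=\lceil n/\sqrt q\rceil+1$. In $\mathrm{Had}(q,t)$, uniformly over the sides,
$$
\sum_{\alpha\text{ simple},\ |\alpha|\le D_0}t^{|\alpha|}\,\mathbb E[X^\alpha\mathbf 1_{\mathcal G}\mid\text{sides}]^2\le1+o(1).
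$$

We prove this in the next subsection. Suppose that $\hat\theta$ has error at most $\sigma^2R$ on both models, and expand
$$
g_e=(\hat\theta_e-p)/\sigma=\sum_{|\alpha|\le D}\hat g_{e,\alpha}\chi_\alpha .
$$
The guarantee on $\mathbb G(n,p)$ gives $\sum_{e,\alpha}\hat g_{e,\alpha}^2\le R$.

Now work in $\mathrm{Had}(q,t)$ and condition on the sides. Summing over crossing pairs $e$ and graphs $\alpha$ of crossing pairs,
$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_eg_e\sqrt tX_e\Big]=\sum_{e,\alpha}\hat g_{e,\alpha}\,t^{(|\alpha|+1)/2}\,\mathbb E[X^{\alpha\triangle\{e\}}\mathbf 1_{\mathcal G}].
$$
A graph with $m$ edges equals $\alpha\triangle\{e\}$ in at most $m$ ways with $|\alpha|=m-1$, and in at most $n^2$ ways with $|\alpha|=m+1$. Since $D+1\le D_0$, Cauchy–Schwarz and Lemma B.6 bound the sum by $\sqrt{2R(D+1+n^2t^2)}\le\sqrt{6nR}$.

The expected number of crossing pairs is $n(n-1)/16$. Averaging over the sides and using (5),
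$$
R\ge\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_e(g_e-\sqrt tX_e)^2\Big]\ge\frac{tn^2}{20}-2\sqrt{6nR}.
$$
As $q\ge L^4$, we have $n\le tn^2$. Hence $R\gtrsim tn^2$, and $\sigma^2R\gtrsim d\sqrt q/L^2$. ∎

### B.4 Proof of Lemma B.6

We condition on the sides throughout. Let $A_m=\sum_{|\alpha|=m}\mathbb E[X^\alpha\mathbf 1_{\mathcal G}]^2$ and $m_0=n/(qL^2)$. Note that $m_0\ge n^{1/3}/L^2$ and $q\le D_0$.

**Small graphs.** Without the indicator, moments factor over connected components. Equation (4) and Lemma B.5(b) give
$$
\sum_{|\alpha|\le m_0}t^{|\alpha|}(\mathbb EX^\alpha)^2\le\exp\Big(\sum_{m\ge1}2(15/L^2)^m\Big)=1+o(1).
$$
There are at most $n^{2m_0}$ terms. By (5), inserting $\mathbf 1_{\mathcal G}$ changes the square root of the sum by at most $n^{m_0}\cdot2qe^{-n/(3q)}=o(1)$. Thus $\sum_{m\le m_0}t^mA_m\le1+o(1)$.

Put $z=2t$. The remaining terms sum to at most $2^{-m_0}\sum_{m\le D_0}z^mA_m$, so it suffices to prove
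$$
\sum_{m\le D_0}z^mA_m\le e^{o(m_0)}.\tag{6}
$$

**Two replicas.** Take an independent copy $X',\mathcal G'$ with the same sides. Let $K$ be the matrix with left vertices as rows, right vertices as columns, and entries
$$
K_{uv}=X_{uv}X'_{uv}=\varepsilon_u\varepsilon_v(-1)^{\langle c_u,c_v\rangle}.
$$
Here the $\varepsilon_u=\omega_u\omega'_u$ are uniform signs, the *cells* $c_u=(a_u,a'_u)$ are uniform in $\mathbb F_2^{2r}$, and all are independent.

Let $\Phi(z)=\prod_{u,v}(1+zK_{uv})$, and let $\Phi_{\le D_0}$ be its part of degree at most $D_0$ in $z$. The left side of (6) equals
$$
\mathbb E[\Phi_{\le D_0}(z)\mathbf 1_{\mathcal G\cap\mathcal G'}].
$$

Set
$$
\ell=21n/q^2+3L,\qquad h_0=10LD_0,\qquad\kappa=3h_0,\qquad\gamma=\operatorname{artanh}z\le2z.
$$
Using $q\le n^{2/3}$, these choices give
$$
q\ell\le h_0,\quad\gamma\kappa=o(1),\quad\gamma^2n=o(1),\quad z^2n^2=o(D_0),\quad\gamma^4n^3\ell\lesssim1+\frac{q^2}{nL^7}=o(m_0).\tag{7}
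$$
The singular values of $K$ do not depend on the signs, so we set all signs to $1$ in the next three steps.

**Heavy vertices.** Call a row *heavy* if more than $\ell$ rows lie in its cell, and *light* otherwise. Do the same for columns. Let $h$ and $h'$ be the numbers of heavy rows and heavy columns.

If cell $c$ contains $n_c$ rows, then $e^h\le\prod_c(1+e^{n_c}\mathbf 1\{n_c>\ell\})$. A given collection of cells has prescribed sizes $j_c$ with probability at most $\prod_c(n/q^2)^{j_c}/j_c!$. Expanding the product,
$$
\mathbb Ee^h\le\Big(1+\sum_{j>\ell}\frac{(en/q^2)^j}{j!}\Big)^{q^2}\le\Big(1+\sum_{j>\ell}e^{-j}\Big)^{q^2}\le2.\tag{8}
$$
The same bound holds for $h'$.

**The operator norm.** The $q^2\times q^2$ Hadamard matrix has norm $q$. The submatrix of $K$ on light rows and light columns repeats each of its rows and columns at most $\ell$ times. Its norm is therefore at most $q\ell\le h_0$.

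Next fix the cells of the rows. Suppose that $h\le h_0$ and that each cell contains at most $2n/q$ rows, the latter being implied by $\mathcal G$. Restricted to the heavy rows, the columns of $K$ are independent vectors of squared length at most $h_0$. Their second moment matrix has entries $\mathbf 1\{c_u=c_{u'}\}$, so its norm is at most $2n/q$. Since $h_0^2\ge 2e^2n^2/q$, Fact D.3(a) shows that the submatrix of heavy rows has norm at most $h_0$, except with probability $ne^{-h_0}$.

The same argument applies to the heavy columns. Together with (8), this gives
$$
\mathbb P\big[\mathcal G\cap\{\|K\|>\kappa\}\big]\le2(n+2)e^{-h_0}\le n^{-8D_0}.\tag{9}
$$

**Fourth powers of singular values.** Let $\Gamma=\|KK^\top\|_F^2$. Order the rows $K_u$, and let $K_{<u}$ consist of those before $u$. Put
$$
\xi_u=\|K_{<u}K_u^\top\|^2\,\mathbf 1\{\|K_{<u}\|\le\kappa\}.
$$
On the event $\|K\|\le\kappa$ we have $\Gamma\le n^3+2\sum_u\xi_u$.

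Fix the cells of the columns. The rows are then independent, with second moment matrix $C_{vv'}=\mathbf 1\{c_v=c_{v'}\}$. This matrix is the sum of two positive semidefinite parts: a light part of norm at most $\ell$, and a heavy part of trace $h'$. Hence
$$
\mathbb E[\xi_u\mid K_{<u}]\le\ell n^2+\kappa^2h'.
$$
By (7), $2\gamma^4\xi_u\le2\gamma^4n\kappa^2=o(1)$. We apply $e^y\le1+2y$, valid on $[0,1]$, one row at a time, and then use (8):
$$
\mathbb E\big[e^{\gamma^4\Gamma}\mathbf 1\{\|K\|\le\kappa\}\big]\le\mathbb E\exp\big(5\gamma^4n^3\ell+4\gamma^4n\kappa^2h'\big)\le2e^{5\gamma^4n^3\ell}=e^{o(m_0)}.\tag{10}
$$

**Averaging over the signs.** The event $\mathcal E=\mathcal G\cap\mathcal G'\cap\{\|K\|\le\kappa\}$ depends only on the cells. Fix cells in $\mathcal E$. Let $\Sigma=\sum_{u,v}K_{uv}$, let $s_i$ be the singular values of $K$, and let $M=\sum_is_i^2\le n^2$ be its number of entries.

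Since $\cosh y\le e^{y^2/2}$, replacing the signs by standard Gaussians, one side at a time, can only increase the moment generating function of $\Sigma$. For $|\lambda|\kappa\le1/2$ this gives
$$
\mathbb E_\varepsilon e^{\lambda\Sigma}\le\prod_i(1-\lambda^2s_i^2)^{-1/2}\le\exp\big(\tfrac12\lambda^2M+\tfrac12\lambda^4\Gamma\big)\le e^{\lambda^2M}.\tag{11}
$$
The entries of $K$ are $\pm1$, so $\Phi(z)=e^{\gamma\Sigma}/(\cosh\gamma)^M$. We have $\log\cosh\gamma\ge\gamma^2/2-\gamma^4/12$ and $M\le\Gamma$. The quadratic terms cancel, leaving $\mathbb E_\varepsilon\Phi(z)\le e^{\gamma^4\Gamma}$. By (10),
$$
\mathbb E[\Phi(z)\mathbf 1_{\mathcal E}]\le e^{o(m_0)}.\tag{12}
$$

**Truncating the degree.** For complex $\zeta$ with $|\zeta|=2z$, the identity $|1+\zeta K_{uv}|^2=1+2K_{uv}\operatorname{Re}\zeta+4z^2$ gives $|\Phi(\zeta)|\le\exp(2z|\Sigma|+2z^2n^2)$. By Cauchy's coefficient estimate, (11) and (7),
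$$
\mathbb E\big[|\Phi(z)-\Phi_{\le D_0}(z)|\mathbf 1_{\mathcal E}\big]\le2^{-D_0}\cdot2e^{6z^2n^2}=o(1).
$$
Finally, $|\Phi_{\le D_0}(z)|\le n^{2D_0}$ always holds. By (9), the event $(\mathcal G\cap\mathcal G')\setminus\mathcal E$ contributes $o(1)$. Combining these two estimates with (12) proves (6). ∎

## C Learning the graphon

### C.1 Proof of Theorem 2.3

**Part (a).** Symmetrize the estimator of Theorem 2.1, clip it to $[0,\rho]$, and view it as a graphon with $n$ equal steps. Its squared $L^2$ distance from the step function of $\theta$ is at most $\|\hat\theta-\theta\|_F^2/n^2$.

Let $\hat\pi$ be the empirical distribution of the labels. As in [KTV17], the step function of $\theta$ can be relabeled to agree with $W_P$ outside a set of measure $\|\hat\pi-\pi\|_1+1/n$. Since $\mathbb E\|\hat\pi-\pi\|_1\le\sqrt{k/n}$, the triangle inequality proves (a).

**Part (b).** The *profile* of a graphon $W$ is the law of $\|W(x,\cdot)-p\|_{L^2}$ for uniform $x$. Let $\mathrm{sep}(W,W')$ be the 2-Wasserstein distance between two profiles. Profiles are invariant under relabeling, so the reverse triangle inequality gives $\mathrm{sep}\le\mathrm{GW}$.

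In $\mathrm{Had}(q,t,\nu)$, the row norm is $0$ at an idle vertex. At a vertex of weight $\omega_u$ it is $\frac12\sigma|\omega_u|\sqrt{t\,\mathbb E\omega^2}$. We construct two pairs of models and take the one with the larger separation.

*First pair.* Choose $q$ as in (3) and $t=\sqrt q/(nL^2)$. Let $P=\mathrm{Had}(q,t)$ and $Q=\mathbb G(n,p)$, and take $\mathcal G$ from Appendix B.3. By orthonormality,
$$
\mathrm{Adv}_D(P|\mathcal G,Q)^2=\sum_{|\alpha|\le D}t^{|\alpha|}\,\mathbb E[X^\alpha\mid\mathcal G]^2.
$$
This is at most $1+o(1)$ by Lemma B.6, (5) and Jensen's inequality over the sides. The separation satisfies
$$
\mathrm{sep}^2=\sigma^2t/8\gtrsim\frac d{L^2n^2}\min\{d,\sqrt k,n/D\}.
$$
Let $J=\lceil L\rceil$. If $k\le4J$, then $\Lambda\lesssim L$ and this pair already proves (b).

*Second pair.* Suppose $k>4J$. Let $q$ be the largest power of two with $q\le\min\{(k-1)/(4J),\,d,\,\sqrt{n/D}\}$, and let $t=q/(60n)$. For $i$ uniform in $\{0,\dots,2J-1\}$, let $\nu$ and $\nu'$ be the laws of
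$$
\cos(\pi i/J)\qquad\text{and}\qquad\cos\big(\pi(i+\tfrac12)/J\big).
$$
Both laws are symmetric. Their moments of order less than $2J$ agree, because an average over $2J$ equally spaced angles integrates trigonometric polynomials of those degrees exactly. Let $P=\mathrm{Had}(q,t,\nu)$ and $Q=\mathrm{Had}(q,t,\nu')$. Both lie in $\mathcal B(n,k,d)$, and we take $\mathcal G$ to be the sure event.

With probability $\Omega(1)$, the angle $\pi i/J$ has sine and cosine both at least $1/2$ in absolute value. In that case $|\omega|$ is at distance $\Omega(1/J)$ from $0$ and from the support of $\nu'$. Both laws have second moment $1/2$, so
$$
\mathrm{sep}^2\gtrsim\sigma^2t/J^2\gtrsim\frac d{L^3n^2}\min\{d,k,\sqrt{n/D}\}.
$$

For a connected simple graph $C$, let $\delta_C=\mathbb E_P\chi_C-\mathbb E_Q\chi_C$. By (4), $\delta_C=0$ if $|C|<2J$. Using the functions of Appendix B.2 under $Q$, define
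$$
\Psi=\sum_{|\beta|\le D}\psi_{V(\beta),\beta}\prod_{C\text{ component of }\beta}\delta_C .
$$
By property 2, only unions of components of $\alpha$ contribute to $\mathbb E_Q[\Psi\chi_\alpha]$. So for $|\alpha|\le D$,
$$
\mathbb E_Q[\Psi\chi_\alpha]=\prod_{C\text{ component of }\alpha}(\mathbb E_Q\chi_C+\delta_C)=\mathbb E_P\chi_\alpha .
$$
Cauchy–Schwarz, property 1 and Lemma B.5(a) now give
$$
\mathrm{Adv}_D(P,Q)^2\le\mathbb E_Q\Psi^2\le\exp\Big(\sum_{|C|\le D}2^{v(C)}\delta_C^2\Big)\le\exp\Big(4q^2\sum_{m\ge2J}2^{-m}\Big).
$$
This is $1+o(1)$, since $q^2\le n$ and $4^{-J}\le n^{-1.3}$. ∎

### C.2 Proof of Corollary 2.5

Take $P,Q$ from the proof above, which bounds $\mathrm{sep}(W_P,W_Q)$ from below. Suppose an algorithm as in the corollary exists. By Markov's inequality and $\mathrm{sep}\le\mathrm{GW}$, under either model its output is closer in $\mathrm{sep}$ to the true graphon than to the other one, with probability $1-o(1)$.

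Wasserstein distances on the line are computed by sorting, so this comparison takes time polynomial in the length of the output. We obtain a test between $P$ and $Q$ that succeeds with probability $1-o(1)$ and runs in time $\exp(n^{\delta''})$ for any fixed $\delta''\in(\delta',\delta)$. Together with Theorem 2.3(b), this contradicts Conjecture 2.4. ∎

## D Probability theory facts

**Fact D.1.** Condition on the labels, and let $\Delta$ be a fixed matrix with entries in $[-\rho,\rho]$. With probability at least $1-2e^{-u}$,
$$
|\langle\Xi,\Delta\rangle|\le\tfrac18\|\Delta\|_F^2+10\rho u.
$$

*Proof.* The sum $\sum_{i<j}\Xi_{ij}(\Delta_{ij}+\Delta_{ji})$ has independent centered terms bounded by $2\rho$, and variance at most $2\rho\|\Delta\|_F^2$. Bernstein's inequality bounds it by $2\sqrt{\rho u}\,\|\Delta\|_F+2\rho u$. Now apply the AM–GM inequality. ∎

**Fact D.2 (Generalized Hölder inequality [Fin92]).** Let $F_1,\dots,F_n$ be nonnegative functions of a family of independent variables, each of which enters at most two of the functions. Then $\mathbb E\prod_jF_j\le\prod_j(\mathbb EF_j^2)^{1/2}$.

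**Fact D.3 (Matrix Chernoff and Bernstein inequalities [Tro12]).**

(a) Let $v_1,\dots,v_m\in\mathbb R^N$ be independent with $\|v_i\|^2\le b$. If $y\ge e^2\|\sum_i\mathbb Ev_iv_i^\top\|$, then $\mathbb P[\|\sum_iv_iv_i^\top\|\ge y]\le Ne^{-y/b}$.

(b) For every model in $\mathcal B(n,k,d)$ and every $y>0$, we have $\mathbb P[\|\Xi\|\ge y]\le2n\exp(-y^2/(2d+y))$. In particular, $\mathbb E\|\Xi\|^2\lesssim dL+L^2$.
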